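# A Diagonal Proof That Finite-Entropy Memoryless Sources on the Integers Have No Universal Lossless Code

Claude

*Autonomous unpublished manuscript*

***Abstract*—Györfi, Páli, and van der Meulen proved that for every sequence of distribution estimates on the positive integers, some distribution of finite entropy makes the information divergence almost surely infinite at every sample size. They deduced that every sequence of uniquely decodable codes has infinite redundancy, at every block length, for some memoryless source of finite entropy. We prove each theorem in a few lines by a diagonal choice of the source letters. The source has entropy two, the divergence is infinite for every sample when the estimates are not randomized, and the codes need only be one-to-one.**

***Index Terms*—Countable alphabet, diagonal argument, distribution estimation, information divergence, universal lossless coding.**

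## I. Introduction

On a finite alphabet, ignorance of the source distribution costs nothing in the limit, since a single sequence of codes attains the entropy of every memoryless source (see, e.g., [2]). On a countably infinite alphabet the cost can be infinite at every block length, even if the entropy is known to be finite. This was shown by Györfi, Páli, and van der Meulen [1] as a consequence of a theorem on distribution estimation. We give direct proofs of both results.

Let $\mathcal X=\{1,2,3,\dots\}$, and take logarithms to base 2. For distributions $\mu$ and $\nu$ on $\mathcal X$, the entropy and the information divergence are

$$H(\mu)=\sum_m \mu(m)\log\frac1{\mu(m)},\qquad I(\mu,\nu)=\sum_m\mu(m)\log\frac{\mu(m)}{\nu(m)}.$$

Both sums run over the support of $\mu$, and a term with $\nu(m)=0$ equals $+\infty$.

A memoryless source emits independent letters $X_1,X_2,\dots$ with a common distribution $\mu$. An *estimate* $\hat\mu_n$ is any function that assigns a distribution $\hat\mu_n(\cdot\,;\boldsymbol x)$ on $\mathcal X$ to each sample $\boldsymbol x\in\mathcal X^n$. A *code* $f_n$ is any one-to-one map from $\mathcal X^n$ to the finite binary strings. This includes all uniquely decodable codes. Writing $l_n(\boldsymbol x)$ for the length of $f_n(\boldsymbol x)$, we define the average length and the redundancy per letter by

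$$\bar l_n=E\{l_n(X_1,\dots,X_n)\},\qquad R_n=\frac{\bar l_n}{n}-H(\mu).$$

In [1] the estimation theorem is proved by drawing the source at random, normalizing the estimates, conditioning on the part of the source that the sample could reveal, and applying a martingale convergence theorem. The coding theorem then follows by converting each uniquely decodable code into an estimate with $E\{I(\mu,\hat\mu_n)\}\le R_n$.

None of these steps is needed. There are only countably many finite samples, so all the distributions that the estimates could ever output can be listed before the source is chosen. We place the $k$th atom of the source where the first $k$ distributions on the list are all very small. The same choice applies directly to codeword lengths.

Theorems 1 and 2 below contain Theorems 2 and 3 of [1], respectively. Their proofs use neither each other nor any cited result. The Appendix concerns refinements only.

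## II. Every Sequence of Estimates Misses Some Distribution of Entropy Two

*Theorem 1:* For any sequence of estimates $\{\hat\mu_n\}$ there is a distribution $\mu$ on $\mathcal X$ with $H(\mu)=2$ such that

$$I\bigl(\mu,\hat\mu_n(\cdot\,;\boldsymbol x)\bigr)=\infty\qquad\text{for all } n\ge1 \text{ and all } \boldsymbol x\in\mathcal X^n .$$

In particular, when the sample is drawn from $\mu$, we have $I(\mu,\hat\mu_n)=\infty$ a.s. for all $n$.

*Proof:* The set $\bigcup_n\mathcal X^n$ is countable, so the distributions $\hat\mu_n(\cdot\,;\boldsymbol x)$, over all $n$ and $\boldsymbol x$, can be listed as $\nu_1,\nu_2,\dots$. For each $j$ we have $\nu_j(m)\to0$ as $m\to\infty$. Hence we can choose letters $c_1<c_2<\cdots$ in turn so that $c_k$ meets the finitely many conditions

$$\nu_j(c_k)\le 2^{-k}\,2^{-2^k},\qquad j=1,\dots,k. \tag{1}$$

Put $\mu(c_k)=2^{-k}$ for $k\ge1$. Then $H(\mu)=\sum_k k2^{-k}=2$, and for every $j$,

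$$I(\mu,\nu_j)=\sum_{k=1}^\infty 2^{-k}\log\frac{2^{-k}}{\nu_j(c_k)}=\infty,$$

because by (1) every term with $k\ge j$ is at least 1. □

## III. Every Sequence of Lossless Codes Fails on Some Source of Entropy Two

Weak universality over a class of sources, in the sense of Davisson [3], requires that $R_n\to0$ for each member of the class. The next theorem rules this out for the memoryless sources on $\mathcal X$ with finite entropy.

*Theorem 2:* For any sequence of one-to-one codes $\{f_n\}$ there is a memoryless source on $\mathcal X$ with $H(\mu)=2$ such that

$$R_n=\bar l_n=\infty\qquad\text{for all } n\ge1 .$$

*Proof:* Since $f_n$ is one-to-one and there are finitely many strings of each length, $l_n(m,\dots,m)\to\infty$ as $m\to\infty$. Hence we can choose letters $c_1<c_2<\cdots$ in turn so that

$$l_n(c_k,\dots,c_k)\ge 2^{nk},\qquad n=1,\dots,k. \tag{2}$$

Put $\mu(c_k)=2^{-k}$ for $k\ge1$, so that $H(\mu)=2$. The block $(c_k,\dots,c_k)$ of length $n$ has probability $2^{-nk}$. By (2) it contributes at least 1 to $\bar l_n$ for every $k\ge n$. Thus $\bar l_n=\infty$, and so $R_n=\infty$. □

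*Remark 1:* The masses $2^{-k}$ may be replaced by any positive numbers $q_1,q_2,\dots$ with sum 1 and finite entropy. The right-hand sides of (1) and (2) then become $q_k2^{-1/q_k}$ and $q_k^{-n}$. So both theorems hold with any prescribed finite positive entropy, and they hold even if all the masses are known and only their locations are not. Imposing both conditions on $c_k$ gives one source that defeats the estimates and the codes together.

*Remark 2:* The nonexistence of a weakly universal code goes back to Kieffer [4]. As reported in [1, Remark 2], he characterized the classes that admit such a code by the following condition: there is a countable family of distributions such that each source marginal has finite divergence from some member of the family. He also showed that the finite-entropy sources violate this condition.

Once the list $\nu_1,\nu_2,\dots$ has been formed, the proof of Theorem 1 is a proof of this last fact, and the fact is Kieffer's. We have not compared (1) with his original construction and claim no priority for it. The point of Section II is that the possible values of the estimates are themselves a countable family, so the almost sure theorem needs no probabilistic argument. The diagonal choice is classical, and pairing probability $2^{-k}$ with loss $2^k$ is the device of the St. Petersburg game.

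*Remark 3:* The shortest related argument we know is that of Hosseini and Santhanam [5, Proposition 1]. Given one distribution $\nu$, they pick a letter of $\nu$-mass at most $2^{-k}$ in the $k$th dyadic block and give it mass $1/(k(k+1))$. The resulting $\mu$ has finite entropy and $I(\mu,\nu)=\infty$. Combined with Kieffer's characterization and the mixing argument of [1, Remark 2], this excludes weak universality.

That route relies on the characterization, and as it stands it gives neither the estimation theorem nor one source with $R_n=\infty$ for all $n$. The proofs above give both, without a mixture, a partition into blocks, a specially chosen tail, or the Kraft inequality. Small masses on remote letters are also used by Boucheron, Garivier, and Gassiat [6, Proposition 6] to make the minimax redundancy of a class infinite.

*Remark 4:* Although the theorems of [1] ask only for finite entropy, their proofs find the source in a particular class, with one atom in each dyadic block. The letters chosen in (1) and (2) may grow too fast for that class. The Appendix recovers this refinement by combining the list of Section II with the ingredients of Remark 3. It also covers randomized estimates, whose possible values need not form a countable set.

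## Appendix

Let $D_k=\{2^k,\dots,2^{k+1}-1\}$ for $k\ge1$. Fix positive numbers $q_k$ with sum 1 such that

$$h=\sum_k q_k\log\frac1{q_k}<\infty,\qquad \sum_k kq_k=\infty. \tag{3}$$

Let $\mathcal C$ consist of the distributions with $\mu(c_k)=q_k$ for some choice of letters $c_k\in D_k$. Each has entropy $h$. The class in [1] is the case where $q_1=1/2$ and $q_k$ is proportional to $(\ln k)/k^2$ for $k\ge2$.

A sequence of *randomized estimates* may depend measurably, apart from the sample, on a random element $U$ whose law does not depend on the source.

*Lemma 1:* Let $\nu_1,\nu_2,\dots$ be random nonnegative functions on $\mathcal X$, each with sum at most 1. There are nonrandom letters $c_k\in D_k$ such that, almost surely, for every $j$,

$$\nu_j(c_k)\le2^{-k/2}\qquad\text{for all sufficiently large } k.$$

*Proof:* The function $\nu(m)=\sum_j2^{-j}E\{\nu_j(m)\}$ has sum at most 1. Since $|D_k|=2^k$, some $c_k\in D_k$ has $\nu(c_k)\le2^{-k}$. Then $E\{\nu_j(c_k)\}\le2^{j-k}$, and so

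$$E\Bigl\{\sum_k2^{k/2}\nu_j(c_k)\Bigr\}\le2^j\sum_k2^{-k/2}<\infty.$$

Almost surely, therefore, the series in braces converges for every $j$, and its terms are eventually at most 1. □

*Proposition 1:* Assume (3).

i) For any sequence of randomized estimates there is a $\mu\in\mathcal C$ such that, for almost every $U$, we have $I(\mu,\hat\mu_n(\cdot\,;\boldsymbol x,U))=\infty$ for all $n$ and all $\boldsymbol x\in\mathcal X^n$.

ii) For any sequence of one-to-one codes there is a memoryless source with $\mu\in\mathcal C$ such that $R_n=\bar l_n=\infty$ for all $n$.

*Proof:* i) List the random distributions $\hat\mu_n(\cdot\,;\boldsymbol x,U)$, one for each pair $(n,\boldsymbol x)$, as $\nu_1,\nu_2,\dots$. Take $c_k$ from Lemma 1 and put $\mu(c_k)=q_k$. Almost surely, for every $j$,

$$I(\mu,\nu_j)=\sum_kq_k\log\frac1{\nu_j(c_k)}-h=\infty$$

by (3), since the terms of the sum are nonnegative and eventually at least $kq_k/2$.

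ii) For $n\ge1$ and $a\in\mathcal X$ let

$$\nu_{n,a}(m)=\tfrac12\,4^{-l_n(m,a,\dots,a)}.$$

Since $f_n$ is one-to-one, $\sum_m\nu_{n,a}(m)\le\frac12\sum_{l\ge0}2^l4^{-l}=1$. Apply Lemma 1 to this countable nonrandom family and put $\mu(c_k)=q_k$. For each $n$, taking $a=c_1$ gives $l_n(c_k,c_1,\dots,c_1)\ge(k-2)/4$ for all large $k$. Hence, by (3),

$$\bar l_n\ge q_1^{\,n-1}\sum_kq_k\,l_n(c_k,c_1,\dots,c_1)=\infty,$$

and $R_n=\infty$ because $h<\infty$. □
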